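\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newproof{pf}{Proof}
\newenvironment{again}[2]{\par\medskip\noindent\textbf{#1~\ref{#2}.}\it}{\par}

\newcommand{\bit}{\{0,1\}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\acc}{\mathbf{acc}}
\newcommand{\mng}{\mathbf{mng}}
\newcommand{\app}{\mathbf{app}^{now}}
\newcommand{\Chk}{\mathbf{check}}
\newcommand{\Up}{\mathbf{up}}
\newcommand{\Down}{\mathbf{down}}
\newcommand{\List}{\mathcal{L}}

\begin{document}

\begin{frontmatter}
\title{Consistency by Design in Reactive Multi-Context Systems:\\
Cryptographic Hardness of Unique Equilibria and Unique Sinks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An acyclic reactive multi-context system (rMCS) remains consistent when its
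contexts are exchanged for arbitrary totally coherent ones. Some cyclic systems
offer the same guarantee for a designated set of contexts, and we call them
consistent by design. With deterministic contexts they have exactly one
equilibria stream. We show that this does not make reasoning tractable. Assuming
indistinguishability obfuscation, injective one-way functions and the randomized
exponential time hypothesis, no randomized polynomial-time algorithm answers
queries on such systems. This holds for a single time instant, with one-bit
exchangeable contexts and one fixed acyclic logic program. The underlying result
is that, under the same assumptions, it is hard to find the sink of an acyclic
unique sink orientation given by an explicit circuit. To our knowledge, this is
the first hardness result for that problem which applies to algorithms that may
read the circuit. Its core is an unconditional reduction. It turns a tree of
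superpolynomially many verifiable keys into an orientation that a small circuit
can evaluate, although the circuit cannot afford to compute the keys that define
it.
\end{abstract}

\begin{keyword}
Multi-context systems \sep Consistency \sep Unique sink orientations \sep
Computational complexity \sep Obfuscation
\end{keyword}
\end{frontmatter}

\section{Introduction}

Knowledge-based applications that run for years outlive their components.
Ontologies are revised, rule bases are rewritten, and reasoners are replaced by
those of another vendor. What tends to stay is the specification of how the
components talk to each other.

Consider a building in which heating, ventilation and shading are governed by
three separate reasoners, each reacting to the conclusions of the other two. The
engineer who connects them cannot know what they will contain next year. She
would like the connections alone to ensure that the reasoners can always agree.
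She would also like the agreement to be found quickly.

The reactive multi-context systems (rMCSs) of Brewka, Ellmauthaler,
Gon\c{c}alves, Knorr, Leite and P\"uhrer~\cite{rmcs} model such applications.
Components are contexts, connections are bridge rules, and an agreement is an
equilibrium. The two wishes of the engineer are then questions of
\textbf{consistency} and \textbf{tractability}.

\paragraph{\bf Consistency}
Brewka et al.\ prove that an acyclic rMCS with totally coherent contexts has an
equilibria stream for every input stream. They observe that acyclicity excludes
many useful systems, and turn to repairs for the others. However, some cyclic
connections are just as safe. We call a system \emph{consistent by design} if it
stays consistent under every exchange of a designated set of contexts. This
property has an exact combinatorial description, and it rules out all
non-determinism caused by bridge rules.

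\paragraph{\bf Tractability}
Querying an rMCS with polynomial-time contexts is NP-hard in general, because an
equilibrium has to be guessed. For acyclic systems with deterministic contexts
the guess can be replaced by evaluation in a suitable order. Is this owed to
acyclicity, or already to the guarantee that acyclicity provides?

When each exchangeable context receives and returns one bit, the connections that
are consistent by design are exactly the \emph{unique sink orientations} of
cubes~\cite{SW01}, and the equilibrium is the sink. Finding the sink was recently
shown to need superpolynomially many queries to an oracle~\cite{superpoly}. An
rMCS, however, is given explicitly, and a query bound says nothing about
algorithms that inspect it. NP-hardness is not available either, unless
$\mathbf{NP}=\mathbf{coNP}$. Fearnley et al.~\cite{FGMS20} conjectured that
orientations given by circuits are hard for the class $\mathbf{UEOPL}$, but we
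know of no earlier hardness result for them under any standard assumption.

\paragraph{\bf Our Approach}
We start from a tree whose nodes carry \emph{keys}. A key can be checked, can be
computed from the keys of its children, and reveals those keys in turn. We define
an orientation from all keys of the tree, with a sink that encodes the key of the
root. A circuit for this orientation has no time to compute the keys near the
root. We therefore encode the keys so that a key influences a vertex only if the
vertex gives it away. The circuit then extracts what it needs by list decoding.

We obtain the following results.
\begin{itemize}
\item Consistency by design is characterized by a condition on pairs of belief
states (Proposition~\ref{prop:design}). This transfers a fact known in the study
of causal loops.
\item Unconditionally, finding the root key of a $k$-ary tree of height $L$ with
$\lambda$-bit keys reduces to finding the sink of an explicit acyclic unique sink
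orientation of dimension polynomial in $k$, $\lambda$ and $2^L$
(Theorem~\ref{thm:red}). The tree has $k^L$ leaves.
\item Assuming indistinguishability obfuscation and injective one-way functions,
a polynomial-time sink finder, even an average-case one, decides 3-SAT with
$\ell$ variables in randomized time $2^{O(\sqrt\ell)}$ (Theorem~\ref{thm:uso}).
\item If in addition the randomized exponential time hypothesis holds, querying
systems that are consistent by design is intractable (Theorem~\ref{thm:mcs}).
The hard systems contain one context that is not exchangeable.
\end{itemize}

Section~\ref{sec:design} introduces consistency by design.
Section~\ref{sec:model} presents the reduction, and Section~\ref{sec:compl}
derives the hardness results. Section~\ref{sec:related} reviews related work and
Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\section{Consistency by Design}\label{sec:design}

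\subsection{Specifying the Exchangeable Contexts}

We recall what is needed from~\cite{rmcs}. A context $C_i$ has a set $KB_i$ of
knowledge bases, a set $BS_i$ of belief sets, a semantics
$\acc_i:KB_i\to2^{BS_i}$, a set $OP_i$ of operations, and a management function
$\mng_i:2^{OP_i}\times KB_i\to KB_i$. Given an input $\mathsf I$ and a belief
state $\mathsf B=(B_i)_i$, the bridge rules yield a set
$\app_i(\mathsf I,\mathsf B)$ of operations for $C_i$. The state $\mathsf B$ is
an \emph{equilibrium} for a configuration $(kb_i)_i$ if
\[
B_i\in\acc_i\big(\mng_i(\app_i(\mathsf I,\mathsf B),kb_i)\big)
\quad\text{for all }i.
\]
Rules with $\mathbf{next}$ then determine the following configuration, and
repetition gives an equilibria stream. An rMCS is \emph{strongly consistent} with
respect to a configuration if every input stream admits an equilibria stream.

A context is \emph{totally coherent} if $\acc_i(kb)$ is never empty, and
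\emph{deterministic} if it is always a singleton. A context \emph{depends on}
the contexts mentioned in the bodies of its bridge rules.

\begin{definition}[Design]
A \emph{design} is an rMCS with finitely many bridge rules and a set $O$ of
\emph{open} contexts such that
\begin{itemize}
\item $BS_i$ is finite and non-empty for $i\in O$;
\item all other contexts are deterministic;
\item every dependency cycle contains an open context.
\end{itemize}
An \emph{instance} replaces each open context by a totally coherent one with the
same belief sets and operations. The system is \emph{consistent by design} if
every instance is strongly consistent with respect to every configuration.
\end{definition}

\subsection{Wirings and Unique Sink Orientations}

Fix a configuration and an input. A tuple $x$ of belief sets for the open
contexts determines the belief sets of the others, by evaluation in dependency
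order. It thus determines the set $w_i(x)$ of operations sent to each $i\in O$.
We call $w=(w_i)_{i\in O}$ a \emph{wiring} of the design.

\begin{proposition}\label{prop:design}
A design is consistent by design if and only if each of its wirings satisfies
\begin{equation}\label{eq:star}
\text{for all }x\ne y\text{ there is an }i\text{ with }x_i\ne y_i
\text{ and }w_i(x)=w_i(y).
\end{equation}
In this case every instance with deterministic contexts has exactly one
equilibria stream for each configuration and input stream.
\end{proposition}

\begin{example}
Let the three reasoners of the building be open, each with belief sets
$\emptyset$ and $\{p\}$ and one operation. Give them, respectively, the rules
\[
\mathsf{op}\leftarrow 3{:}p,\ \mathbf{not}\ 2{:}p.\qquad
\mathsf{op}\leftarrow 1{:}p,\ \mathbf{not}\ 3{:}p.\qquad
\mathsf{op}\leftarrow 2{:}p,\ \mathbf{not}\ 1{:}p.
\]
Every context depends on both others, yet \eqref{eq:star} holds. No context reads
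itself, which settles states that differ in one place. If they differ in two
places, the third context blocks one of the two rules concerned. If they differ
everywhere, some rule applies in neither state, since at most one applies in
each. This wiring is the three-party process studied in~\cite{BW16}.
\end{example}

Now let $S$ be a finite set and let $w:\bit^S\to\bit^S$ satisfy \eqref{eq:star}.
Then $w_i$ takes the same value at both ends of a cube edge in direction $i$.
Direct the edge towards the end whose $i$-th coordinate is this value. Szab\'o
and Welzl~\cite{SW01} showed that the orientations so obtained are exactly those
in which every face has a unique sink. We therefore call $w$ a \emph{unique sink
orientation} (USO), and an \emph{AUSO} if it has no directed cycle. Its sink is
the unique $x$ with $w(x)=x$.

Acyclicity of the orientation should not be confused with acyclicity of the
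rMCS. If each open context copies the bit it receives, the former says that
updating one unsatisfied open context at a time always reaches the equilibrium.

\section{Modeling Key Trees with Orientations}\label{sec:model}

\subsection{Key Trees}

Consider the complete ordered $k$-ary tree of height $L$, where $k\ge2$ and
$L\ge1$. The height of a node $\nu$ is $h(\nu)$, and leaves have height $0$.

\begin{definition}[Key Tree]
A \emph{key tree} assigns a key $s_\nu\in\bit^\lambda$ to every node. It is
\emph{presented} by three circuits such that
\begin{itemize}
\item $\Chk(\nu,y)=1$ if and only if $y=s_\nu$;
\item $\Down(\nu,s_\nu)$ is the list of keys of the children of $\nu$;
\item $\Up$, given $\nu$ and this list, returns $s_\nu$.
\end{itemize}
For a leaf the list is empty. Nothing is required of $\Up$ and $\Down$ on other
arguments.
\end{definition}

The root key can be found by applying $\Up$ at every node. Our main construction
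places the result of these more than $k^L$ steps at the sink of a small
orientation.

\begin{theorem}\label{thm:red}
Given $k,L,\lambda$ and three circuits of total size $c$, one can compute in time
polynomial in $c,k,\lambda,2^L$ a circuit $W:\bit^n\to\bit^n$, with $n$
polynomial in $k,\lambda,2^L$, such that the following holds. If the three
circuits present a key tree, then $W$ is an AUSO, and the root key can be
computed from its sink within the same time bound.
\end{theorem}

For $k=\lambda=2^L$ the dimension is $2^{O(L)}$, whereas the tree has $2^{L^2}$
leaves.

\subsection{Targets, Colors and Tests}

Let $m=2^u$ be the least power of two with $m\ge k2^{L+4}$. Put
$\varepsilon=2^{-6L-4}/(Lm)$, and let $q$ be the least power of two exceeding
$16(L+1)\lambda/\varepsilon^4$. The coordinates of the cube are the elements of
$U=\F_q^2$, so $n=q^2$. For $0\le h\le L$ let
\[
b=2n/m,\qquad r_h=2^{h-L-1}n,\qquad \delta_h=2^{-5h-3}.
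\]
These choices give
\begin{equation}\label{eq:par}
k(b+1)\le r_0/2\qquad\text{and}\qquad L\varepsilon n=\delta_Lr_0/m.
\end{equation}

Let $P_\nu\in\F_q[X]$ be the polynomial of degree less than $\lambda$ whose
coefficients are the bits of $s_\nu$. Fix $e_0,\dots,e_u\in\F_q$ that are
linearly independent over $\F_2$, and let $\Tr:\F_q\to\F_2$ be the trace. For
$i=(\alpha,\beta)\in U$ put $v=\beta\alpha^{h(\nu)\lambda}P_\nu(\alpha)$ and
\[
z_{\nu,i}=\Tr(e_0v),\qquad \chi_\nu(i)=\big(\Tr(e_1v),\dots,\Tr(e_uv)\big).
\]
Each node thus has a \emph{target} $z_\nu\in\bit^U$ and assigns one of $m$
\emph{colors} to each coordinate. The factor $\alpha^{h(\nu)\lambda}$ puts keys
of different heights into different blocks of coefficients. This will let us
decode several unknown keys at once.

Write $\Delta_S(x,z)=\{i\in S: x_i\ne z_i\}$. A \emph{test} on $S$ is a monotone
function from the subsets of $S$ to $\bit$. Vectors are restricted to smaller
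sets of coordinates without further notice.

\begin{definition}[Exit]
Let $\nu$ have height $h$ and let $S\subseteq U$ with $|S|\ge r_h$. List $S$ as
$i_1,\dots,i_{|S|}$ by increasing color $\chi_\nu$, breaking ties in a fixed way,
and put $E_t=\{i_1,\dots,i_t\}$. The test $T_\nu^S$ accepts $C\subseteq S$ if
\[
|C\cap E_t|\ge\delta_h(t-b)\qquad\text{for all }0\le t\le|S|-r_h.
\]
A vertex $x$ \emph{exits} $\nu$ on $S$ if $T_\nu^S$ rejects $\Delta_S(x,z_\nu)$.
The least $t$ violating the inequality is its \emph{exit time}.
\end{definition}

So $x$ exits when it is close to the target on an initial segment. Whether its
exit time is $t$ depends only on its coordinates in $E_t$. At least $r_h$
coordinates remain after an exit.

\subsection{The Orientation}

A vertex that exits a node hands its remaining coordinates to the next sibling.
A vertex that does not exit is handed to the first child, on the same
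coordinates. The latter step is what allows coordinates to be reused. A test
inherited from the ancestors keeps the pieces compatible.

\begin{definition}[Orientation of a Node]\label{def:G}
Let $\nu$ be a node other than the root, let $|S|\ge r_{h(\nu)}$, and let $\Psi$
be a test on $S$. Write $z$ for the target of $\nu$, $z^*$ for that of its
parent, and $N=\Delta_S(z,z^*)$. For $x\in\bit^S$ put $D=\Delta_S(x,z^*)$. Let
$e$ be the exit time of $x$, or $|S|$ if $x$ does not exit. Define
$H(x)\in\bit^S$ as follows.
\begin{enumerate}
\item For $1\le t\le e$, coordinate $i_t$ of $H(x)$ is $z_{i_t}$ if
$\Psi(D\setminus(N\cap E_t))=1$, and $z^*_{i_t}$ otherwise.
\item If $x$ exits and $\nu$ is a last child, then $H(x)=z^*$ on
$S\setminus E_e$. If $x$ exits and $\nu$ has a next sibling $\nu^+$, then
$H(x)=G[\nu^+,S\setminus E_e,\Psi^+](x)$ on $S\setminus E_e$, where
\[
\Psi^+(C)=\Psi\big(((D\cap E_e)\setminus N)\cup C\big).
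\]
\end{enumerate}
Let $\Psi^\downarrow(C)=T_\nu^S(C)\wedge\Psi(C\setminus N)$. If $\nu$ has a first
child $\nu^\downarrow$ and $\Psi^\downarrow(\Delta_S(x,z))=1$, put
\[
G[\nu,S,\Psi](x)=G[\nu^\downarrow,S,\Psi^\downarrow](x).
\]
Otherwise put $G[\nu,S,\Psi](x)=H(x)$.
\end{definition}

The recursion only calls nodes that come later in preorder. With $\rho$ the root,
we define
\[
w=G[\rho^\downarrow,U,T_\rho^U].
\]

\begin{proposition}\label{prop:auso}
For every assignment of keys, $w$ is an AUSO with sink $z_\rho$.
\end{proposition}

\subsection{Evaluation without the Keys}

To follow Definition~\ref{def:G} literally, one would need the root key from the
start. The next lemma shows that keys which cannot be decoded from a pattern
behave on it like independent random ones.

\begin{lemma}\label{lem:decode}
Given $Y\subseteq U$ and $d\in\bit^Y$, one can compute in time polynomial in $n$
a list $\List(Y,d)\subseteq\bit^\lambda$ with the following property. Let $\nu$
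be a node and $J$ a set of nodes, possibly empty or containing $\nu$. Suppose the
nodes of $J\cup\{\nu\}$ have distinct heights and none has its key in
$\List(Y,d)$. Then, for every color $c$, the number of $i\in Y$ with
$\chi_\nu(i)=c$ and $z_{\mu,i}=d_i$ for all $\mu\in J$ differs from
$|Y|/(2^{|J|}m)$ by at most $\varepsilon n$.
\end{lemma}

Hence the test of an ancestor either accepts or yields a key further up the tree.
The circuit $\Chk$ recognizes that key, and $\Down$ supplies all keys below it.

\begin{proposition}\label{prop:eval}
Given circuits of total size $c$ that present a key tree, and a vertex $x$, one
can compute $w(x)$ in deterministic time polynomial in $c$ and $n$.
\end{proposition}

The computation is exact at every vertex and for every assignment of keys. This
matters, since one wrong value can destroy \eqref{eq:star}.

\section{Complexity}\label{sec:compl}

An \emph{indistinguishability obfuscator}~\cite{BGI12} is a randomized
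polynomial-time algorithm that maps $1^\lambda$ and a circuit to a circuit
computing the same function. Its outputs on two equivalent circuits of the same
polynomial size are computationally indistinguishable. Jain, Lin and
Sahai~\cite{JLS21} construct one from well-studied assumptions. We use two
hypotheses.
\begin{description}
\item[(C)] There are an indistinguishability obfuscator and an injective one-way
function, both secure against circuits of polynomial size.
\item[(E)] The randomized exponential time hypothesis (cf.~\cite{IP01}): 3-SAT
with $\ell$ variables has no bounded-error algorithm running in time
$2^{o(\ell)}$.
\end{description}
We say that (C) holds \emph{subexponentially} if, for some $\gamma>0$ and all
large $\lambda$, circuits of size $2^{\lambda^\gamma}$ have advantage at most
$2^{-\lambda^\gamma}$ against both primitives.

\begin{theorem}\label{thm:uso}
Assume (C). There is a polynomial-time sampler that, on input $1^\lambda$ with
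$\lambda=2^L$, always outputs a circuit computing an AUSO, with the following
property. If a randomized polynomial-time algorithm finds the sink with
probability at least $\lambda^{-a}$, for a constant $a$ and all large $L$, then
3-SAT with $\ell$ variables has a bounded-error algorithm running in time
$2^{O(\sqrt\ell)}$.

If (C) holds subexponentially and (E) holds, no bounded-error algorithm finds the
sinks of all AUSO circuits of size $N$ in time $N^{o(\log N)}$.
\end{theorem}

The problems $Q^\exists$ and $Q^\forall$ of~\cite{rmcs} ask whether a given belief
occurs in some, respectively every, equilibria stream. They coincide when the
stream is unique. We consider them for very plain systems.

\begin{definition}[Star]
A \emph{star} has open storage contexts $C_1,\dots,C_n$, each with the single
entry $p$ and an initially empty knowledge base. It has one further context
$C_0$, given by an acyclic propositional normal logic program $\Pi$ under the
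answer set semantics. The bridge rules, for $1\le i\le n$, are
\[
\mathsf{add}(\mathit{in}_i)\leftarrow i{:}p\quad\text{for }C_0,
\qquad\quad
\mathsf{add}(p)\leftarrow 0{:}\mathit{out}_i\quad\text{for }C_i.
\]
The management function of $C_0$ returns $\Pi$ together with the facts named by
the operations.
\end{definition}

Stars use neither input atoms nor $\mathbf{next}$, and all their contexts are
deterministic and can be evaluated in linear time.

\begin{theorem}\label{thm:mcs}
Assume (C) and (E). No bounded-error polynomial-time algorithm decides
$Q^\exists$ or $Q^\forall$ on all stars that are consistent by design. This holds
even for streams of length one and stars whose wiring is an AUSO. If (C) holds
subexponentially, time $N^{o(\log N)}$ on stars of size $N$ does not suffice
either.
\end{theorem}

For such stars the unique equilibrium certifies both positive and negative
answers. A polynomial-time many-one reduction from an NP-complete problem would
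therefore imply $\mathbf{NP}=\mathbf{coNP}$. This is the reason for using
hypotheses of a different kind.

\section{Related Work}\label{sec:related}

\subsection{Multi-Context Systems and Causal Loops}

Inconsistency in multi-context systems has mostly been treated for given
contexts, by diagnoses and explanations~\cite{EFSW14} or by repairs and partial
equilibria streams~\cite{rmcs}. Consistency by design isolates the guarantee
behind Proposition~1 of~\cite{rmcs}, which does not depend on the contexts.

The same requirement appears in physics, where wirings satisfying
\eqref{eq:star} are called \emph{process functions}~\cite{BW16}. That existence
of fixed points under all local operations forces uniqueness is due to Baumeler
and Tselentis~\cite{BT21}. The pairwise condition is used by Dourdent et
al.~\cite{Dourdent}. Proposition~\ref{prop:design} translates these facts, and we
claim no more for it. Baumeler and Wolf~\cite{BW18} bound the computational power
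of process functions by $\mathbf{UP}\cap\mathbf{coUP}$; see~\cite{Shmueli} for
recent work on computation without a causal order. Theorem~\ref{thm:uso} gives a
conditional lower bound for finding the fixed point of a given process function.

\subsection{Query Bounds for Unique Sink Orientations}

Schurr and Szab\'o~\cite{SS04} proved an almost quadratic deterministic query
bound. It was recently improved to an almost cubic one for general
USOs~\cite{cubic}, and to a superpolynomial one for AUSOs~\cite{superpoly}. On
the other side, Hansen and Zwick~\cite{HZ} find the sink of an AUSO in expected
time $e^{\sqrt{(2+o(1))n}}$.

The work closest to ours is~\cite{superpoly}. It starts from the orientation
towards a random vertex and repeatedly raises the number of queries needed, at
the price of fewer guaranteed outgoing edges. The decreasing slopes $\delta_h$
express the same trade-off, and we claim no new query bound. Our two gluing
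lemmas extend the product and replacement constructions of~\cite{SS04}, using
the view of USOs as cube tilings~\cite{Schurr}. What is new is a construction
without hidden randomness that a small circuit evaluates exactly.

\subsection{Cryptographic Hardness of Search Problems}

Bitansky, Paneth and Rosen~\cite{BPR15} derived hardness of Nash equilibria from
obfuscation, and Hub\'a\v{c}ek and Yogev~\cite{HY20} extended this to continuous
local search. These results rest on lines of verifiable states. No reduction from
such lines to USOs is known; the reduction in~\cite{FGMS20} goes in the opposite
direction. Key trees differ from verifiable lines in that $\Down$ gives fast
access to earlier states, and our evaluation depends on this. The security
argument uses the punctured programs of Sahai and Waters~\cite{SaW14}. Targets and
colors come from the concatenation of a Reed--Solomon code with the Hadamard
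code, as in the small-bias spaces of~\cite{AGHP92}.

\section{Conclusions}\label{sec:concl}

Acyclicity gives an rMCS two benefits, a guarantee of consistency that survives
the exchange of contexts and an order in which to evaluate them. Under (C) and
(E), the first does not lead to any efficient substitute for the second. The same
hypotheses exclude a polynomial-time algorithm for acyclic unique sink
orientations given by circuits.

The results have limits. They concern promise problems, the time bound is only
quasi-polynomial, and the conjecture of~\cite{FGMS20} remains open. They say
nothing about the special orientations that come from linear programs or games.
Finally, stars contain one context that may not be exchanged. We do not know
whether reasoning becomes tractable when every context is open.

\appendix

\section{Proofs Consistency by Design}

Let $X_i$ and $A_i$ be finitely many finite non-empty sets, and let $\mathcal F$
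be the set of tuples $f=(f_i)_i$ of functions $f_i:A_i\to X_i$. For
$x\in\prod X_i$ and $a\in\prod A_i$ define the \emph{tile}
\[
[x,a]=\{f\in\mathcal F: f_i(a_i)=x_i\text{ for all }i\}.
\]

\begin{lemma}\label{lem:tile}
For $w:\prod X_i\to\prod A_i$ the following are equivalent: the tiles $[x,w(x)]$
cover $\mathcal F$; they are pairwise disjoint; $w$ satisfies \eqref{eq:star}.
\end{lemma}
\begin{pf}
There are $\prod|X_i|$ such tiles, and each has size $|\mathcal F|/\prod|X_i|$.
So they cover $\mathcal F$ exactly if they are disjoint. Two tiles $[x,a]$ and
$[y,a']$ are disjoint exactly if $a_i=a'_i$ and $x_i\ne y_i$ for some $i$. \qed
\end{pf}

\begin{again}{Proposition}{prop:design}
A design is consistent by design if and only if each wiring satisfies
\eqref{eq:star}. In this case instances with deterministic contexts have unique
equilibria streams.
\end{again}
\begin{pf}
An instance is strongly consistent with respect to all configurations exactly if
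it has an equilibrium for every configuration and input. Fix these, and let $w$
be the wiring. For $i\in O$ let $X_i=BS_i$, and let $A_i$ consist of the sets of
operations that occur in heads of rules for $C_i$.

Suppose $w$ satisfies \eqref{eq:star}. By total coherence we can choose
$f_i(a)\in\acc_i(\mng_i(a,kb_i))$ for all $i\in O$ and $a\in A_i$. By
Lemma~\ref{lem:tile} exactly one $x$ has $f\in[x,w(x)]$, and this $x$ extends to
an equilibrium. If the contexts are deterministic, every equilibrium arises in
this way from the only possible $f$. The equilibrium is then unique, and so is
the stream, by induction on time.

If $w$ violates \eqref{eq:star}, some $f$ lies in no tile. Extend each $f_i$
arbitrarily to $2^{OP_i}$. Replace $C_i$ by the context with $KB_i=2^{OP_i}$,
$\mng_i(a,kb)=a$ and $\acc_i(a)=\{f_i(a)\}$. The wiring does not depend on the
open contexts, so this instance has no equilibrium. \qed
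\end{pf}

\section{Proofs Modeling Key Trees with Orientations}

An AUSO $v$ on $\bit^S$ is \emph{anchored} at $(z,\Psi)$, where $\Psi$ is a test,
if $v(x)=z$ whenever $\Psi(\Delta_S(x,z))=0$. We first give two ways of gluing
AUSOs.

\begin{lemma}\label{lem:branch}
Let $i\in S$ and $S'=S\setminus\{i\}$, and let $v^0,v^1$ be AUSOs on $\bit^{S'}$.
Let $v:\bit^S\to\bit^S$ satisfy $v(x)=v^{x_i}(x)$ on $S'$. Then $v$ is an AUSO in
each of the following cases.
\begin{enumerate}
\item The function $v_i$ is constant.
\item For some $z\in\bit^S$ and some test $\Psi$ on $S'$, both $v^0$ and $v^1$
are anchored at $(z,\Psi)$, and $v_i(x)=z_i$ exactly if
$\Psi(\Delta_{S'}(x,z))=0$.
\end{enumerate}
\end{lemma}
\begin{pf}
Let $x\ne y$. If $x_i=y_i$, then \eqref{eq:star} for this pair follows from
$v^{x_i}$. If $x_i\ne y_i$ and $v_i(x)=v_i(y)$, coordinate $i$ is a witness.
Otherwise we are in the second case, and we may assume that $\Psi$ accepts
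$\Delta_{S'}(x,z)$ and rejects $\Delta_{S'}(y,z)$. Then $x$ and $y$ differ on
$S'$, and $v^{y_i}(y)=z=v^{x_i}(y)$ on $S'$. So $v^{x_i}$ again provides a
witness.

A directed cycle on which $v_i$ is constant cannot use direction $i$, so it would
be a cycle of $v^0$ or $v^1$. This settles the first case. In the second, let $Z$
be the set of $x$ with $\Psi(\Delta_{S'}(x,z))=0$. On $Z$ we have $v=z$. Every
edge leaving a vertex of $Z$ thus moves closer to $z$, and it stays in $Z$ by
monotonicity. So no cycle meets $Z$, and $v_i$ is constant outside $Z$. \qed
\end{pf}

\begin{lemma}\label{lem:graft}
Let $v'$ be an AUSO on $\bit^S$ anchored at $(z,\Psi)$, and let
$R=\{x:\Psi(\Delta_S(x,z))=1\}$. Let $v$ be an AUSO with $v=z$ on $R$. Then the
map that equals $v'$ on $R$ and $v$ elsewhere is an AUSO.
\end{lemma}
\begin{pf}
By Lemma~\ref{lem:tile}, the tiles of $v'$ partition $\mathcal F$, and so do the
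tiles of the constant map $z$. They coincide for $x\notin R$. Hence
\[
\bigcup_{x\in R}[x,v'(x)]=\bigcup_{x\in R}[x,z]=\bigcup_{x\in R}[x,v(x)].
\]
So the tiles of the new map cover $\mathcal F$, and it is a USO.

Let $x\in R$ and $y\notin R$ be neighbors in direction $i$. Monotonicity gives
$y_i=z_i$. Since $v_i(y)=v_i(x)=z_i$, the edge points to $y$. Thus no edge enters
$R$. A cycle would lie inside $R$ or outside $R$, and would be a cycle of $v'$ or
of $v$. \qed
\end{pf}

\begin{again}{Proposition}{prop:auso}
For every assignment of keys, $w$ is an AUSO with sink $z_\rho$.
\end{again}
\begin{pf}
We show by induction in reverse preorder that $G[\nu,S,\Psi]$ is an AUSO anchored
at $(z^*,\Psi)$. We use the notation of Definition~\ref{def:G}.

We first prove this for $H$. Let $p\in\bit^{E_t}$ have no exit time smaller than
$t$. Let $H_p$ be the map on $\bit^{S\setminus E_t}$ obtained from $H$ by fixing
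the arguments in $E_t$ to $p$ and dropping the values in $E_t$. Put
\[
\Psi_p(C)=\Psi\big((\Delta_{E_t}(p,z^*)\setminus N)\cup C\big).
\]
We claim that $H_p$ is an AUSO anchored at $(z^*,\Psi_p)$, and argue by downward
induction on $t$. For $t=|S|$ there is nothing to show. If $p$ has exit time $t$,
then $H_p$ is the constant $z^*$ or $G[\nu^+,S\setminus E_t,\Psi_p]$, and the
claim holds by the outer induction. Otherwise let $i=i_{t+1}$ and
$S'=S\setminus E_{t+1}$, and let $p0,p1$ be the extensions of $p$ to $i$.
\begin{itemize}
\item If $i\notin N$, coordinate $i$ of $H_p$ is constantly $z_i^*$, and the
first case of Lemma~\ref{lem:branch} applies. The map $H_p$ is anchored because
$\Psi_p(\Delta_{S\setminus E_t}(x,z^*))=\Psi_{px_i}(\Delta_{S'}(x,z^*))$.
\item If $i\in N$, both $\Psi_{p0}$ and $\Psi_{p1}$ are the restriction of
$\Psi_p$ to subsets of $S'$. Coordinate $i$ of $H_p(x)$ is $z_i^*$ exactly if
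this test rejects $\Delta_{S'}(x,z^*)$. The second case of
Lemma~\ref{lem:branch} applies, and $H_p$ is anchored by monotonicity.
\end{itemize}
For $t=0$ this is the assertion for $H$, which finishes the case of a leaf.

Let $R=\{x:\Psi^\downarrow(\Delta_S(x,z))=1\}$. Note that
$\Delta_S(x,z)\setminus N=D\setminus N$. A vertex $x\in R$ therefore does not
exit and has $\Psi(D\setminus N)=1$. By monotonicity,
\begin{equation}\label{eq:R}
H(x)=z\quad\text{for all }x\in R.
\end{equation}
If $\nu$ is not a leaf, $G[\nu^\downarrow,S,\Psi^\downarrow]$ is an AUSO anchored
at $(z,\Psi^\downarrow)$. By Lemma~\ref{lem:graft}, $G[\nu,S,\Psi]$ is an AUSO.
If $\Psi(D)=0$, then $x\notin R$ and its value is $H(x)=z^*$. This completes the
induction.

Finally, $T^U_\rho$ rejects the empty set, because $b+1\le n/2=n-r_L$. Hence
$w(z_\rho)=z_\rho$. \qed
\end{pf}

We use the following theorem of Guruswami and Sudan~\cite{GS99}. Given $M$
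distinct points of $\F_q^2$, a degree bound $K$ with $1\le K<q$, and
$t>\sqrt{KM}$, one can list in deterministic time polynomial in $M$ and $q$ all
polynomials of degree at most $K$ whose graph contains at least $t$ of the
points. The points need not have distinct first coordinates.

\begin{again}{Lemma}{lem:decode}
A list $\List(Y,d)$ can be computed in time polynomial in $n$ such that, if the
nodes of $J\cup\{\nu\}$ have distinct heights and none has its key in the list,
the number of $i\in Y$ with $\chi_\nu(i)=c$ and $z_{\mu,i}=d_i$ for all
$\mu\in J$ is within $\varepsilon n$ of $|Y|/(2^{|J|}m)$.
\end{again}
\begin{pf}
Let $\sigma:U\to\{0,\pm1\}$ vanish outside $Y$ and equal, on $Y$, either the
constant $1$ or $(-1)^{d_i}$. For each of these two choices put
\[
\hat\sigma(\alpha,y)=\sum_{\beta\in\F_q}\sigma(\alpha,\beta)(-1)^{\Tr(\beta y)}.
\]
Call $(\alpha,y)$ \emph{heavy} if $|\hat\sigma(\alpha,y)|\ge\varepsilon q/2$. By
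Parseval's identity, $\sum_y\hat\sigma(\alpha,y)^2\le q^2$ for every $\alpha$. So
there are at most $4q/\varepsilon^2$ heavy points. With $K=(L+1)\lambda$, the
choice of $q$ gives $(\varepsilon q/2)^2>4Kq/\varepsilon^2$. We can therefore
list all polynomials of degree less than $K$ that pass through at least
$\varepsilon q/2$ heavy points. Cut the coefficients of each into $L+1$ blocks of
length $\lambda$, and replace non-zero coefficients by $1$. The resulting strings
form $\List(Y,d)$.

The number to be estimated is
\[
\sum_{i\in Y}\ \prod_{\mu\in J}\frac{1+(-1)^{z_{\mu,i}+d_i}}2\
\prod_{l=1}^u\frac{1+(-1)^{\chi_\nu(i)_l+c_l}}2 .
\]
Expanding the products writes it as an average of $2^{|J|}m$ sums. One of them is
$|Y|$. Each of the others equals $\pm\sum_\alpha\hat\sigma(\alpha,Q(\alpha))$ for
one of the two choices of $\sigma$, where
\[
Q=\sum_{\mu\in J\cup\{\nu\}}\theta_\mu X^{h(\mu)\lambda}P_\mu .
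\]
Here each $\theta_\mu$ is a sum of distinct elements $e_l$, and at least one
$\theta_\mu$ is non-zero.

Suppose such a sum has absolute value at least $\varepsilon q^2$. Each of its $q$
terms has absolute value at most $q$, so $Q$ passes through at least
$\varepsilon q/2$ heavy points and is listed. Take $\mu$ with $\theta_\mu\ne0$.
As the heights are distinct, block $h(\mu)$ of $Q$ yields $s_\mu$. This
contradicts the assumption. So all these sums are smaller than $\varepsilon n$ in
absolute value. \qed
\end{pf}

\begin{lemma}\label{lem:pass}
Let $\nu$ have height $h$, let $|S|\ge r_h$ and $C\subseteq S$. Suppose every
color of $\chi_\nu$ occurs at most $2|S|/m$ times in $S$ and at least
$2\delta_h|S|/m$ times in $C$. Then $T_\nu^S(C)=1$.
\end{lemma}
\begin{pf}
The set $E_t$ consists of some number $j$ of complete color classes of $S$ and
part of at most one more. So $t\le2(j+1)|S|/m$, and
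$|C\cap E_t|\ge2j\delta_h|S|/m\ge\delta_h(t-2|S|/m)\ge\delta_h(t-b)$. \qed
\end{pf}

\begin{again}{Proposition}{prop:eval}
Given circuits of total size $c$ that present a key tree, and a vertex $x$, one
can compute $w(x)$ in deterministic time polynomial in $c$ and $n$.
\end{again}
\begin{pf}
\emph{Step 1: the walk of $x$.}
Put $\nu_L=\rho$ and $S_L=U$. Given $\nu_{h+1}$ and $S_{h+1}$, start with
$S=S_{h+1}$ and visit the children of $\nu_{h+1}$ in order. If $x$ exits the
current child on $S$ at time $e$, remove $E_e$ from $S$ and continue. Otherwise
call this child $\nu_h$ and put $S_h=S$. The walk ends at a node $\nu_g$ that is
a leaf or all of whose children are exited. We always have $|S_h|\ge r_h$.

The walk can be computed, together with the keys of all exited nodes. At a child
$\mu$ with current set $S$, apply $\Chk(\mu,\cdot)$ to the entries of
$\List(S,\bar x)$, where $\bar x$ is the complement of $x$. If $s_\mu$ is found,
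the exit is decided directly. If not, apply Lemma~\ref{lem:decode} with
$J=\emptyset$ and with $J=\{\mu\}$. By \eqref{eq:par},
$\varepsilon n\le|S|/(8m)$. So every color occurs at most $2|S|/m$ times in $S$,
and at least $|S|/(4m)=2\delta_0|S|/m$ times in $\Delta_S(x,z_\mu)$. By
Lemma~\ref{lem:pass}, $x$ does not exit $\mu$. At the end, $\Up$ gives the key of
$\nu_g$. The keys of $\nu_{g+1},\dots,\nu_L$ may still be unknown.

\emph{Step 2: the tests along the walk.}
Write $z^h=z_{\nu_h}$, $T_h=T_{\nu_h}^{S_h}$ and $D_h=\Delta_{S_h}(x,z^h)$. For
$g\le h<L$ and $i\in S_{h+1}\setminus S_h$, let $d_i=z_{\mu,i}$, where $\mu$ is
the sibling of $\nu_h$ at whose exit $i$ was removed. Put
\[
X_h=\{i\in S_{h+1}\setminus S_h: x_i\ne d_i\}.
\]
These data are known after Step~1. By minimality of the exit time $e$, an exit
contributes at least $\delta_h(e-1-b)$ elements to $X_h$. Hence
\begin{equation}\label{eq:X}
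|X_h|\ge\delta_h\big(|S_{h+1}\setminus S_h|-(k-1)(b+1)\big).
\end{equation}
For $C\subseteq S_h$ define
\[
\Lambda_h(C)=\{i\in X_h:d_i=z^{h+1}_i\}\cup\{i\in C:z^h_i=z^{h+1}_i\}.
\]
Let $\Phi_L=T_L$ and $\Phi_h(C)=T_h(C)\wedge\Phi_{h+1}(\Lambda_h(C))$. For a test
$\Psi$ on $S_h$ let $V_h[\Psi]=G[\nu_h^\downarrow,S_h,\Psi](x)$ if $h\ge1$, and
let $V_0[\Psi]$ be $z^0$ restricted to $S_0$. By definition, $w(x)=V_L[\Phi_L]$.

\smallskip\noindent
\emph{Claim 1. If $g\le h<L$ and $\Phi_h(D_h)=1$, then $w(x)$ equals $d$ on
$U\setminus S_h$ and $V_h[\Phi_h]$ on $S_h$.}

\smallskip
We have $\Lambda_j(D_j)\subseteq D_{j+1}$, so $\Phi_j(D_j)=1$ for all $j\ge h$.
It suffices to show, for $h\le j<L$, that $V_{j+1}[\Phi_{j+1}]$ equals $d$ on
$S_{j+1}\setminus S_j$ and $V_j[\Phi_j]$ on $S_j$.

Follow Definition~\ref{def:G} through the children of $\nu_{j+1}$ up to $\nu_j$.
At a child with current set $S$, the test is $C\mapsto\Phi_{j+1}(B\cup C)$ with
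$B=\Lambda_j(\emptyset)\setminus S$. At a child to the left of $\nu_j$, the
vertex $x$ exits, so the value is $H(x)$. Each set
$B\cup(D\setminus(N\cap E_t))$ tested there contains $\Lambda_j(D_j)$, which
$\Phi_{j+1}$ accepts. So the removed coordinates receive the values $d_i$. At
$\nu_j$ we have $\Psi^\downarrow=\Phi_j$, and this test accepts $D_j$. The value
on $S_j$ is therefore $V_j[\Phi_j]$, by definition if $j\ge1$ and by \eqref{eq:R}
if $j=0$. This proves the claim.

\emph{Step 3: unknown ancestors accept or are found.}
Let $g\le h<L$ and let $C\subseteq S_h$ satisfy $T_h(C)=1$. Put $Y_h=X_h\cup C$,
with the pattern $d^h$ equal to $d$ on $X_h$ and to $z^h$ on $C$. For $h<j<L$ put
$Y_j=X_j$, with the pattern $d^j=d$. Let $\List_h(C)$ be the union of the lists
$\List(Y_j,d^j)$ for $h\le j<L$ and $\List(S_j,0)$ for $h<j\le L$. It can be
computed once the key of $\nu_h$ is known.

\smallskip\noindent
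\emph{Claim 2. If $\List_h(C)$ contains none of the keys of
$\nu_{h+1},\dots,\nu_L$, then $\Phi_h(C)=1$.}

\smallskip
Put $C_h=C$ and $C_{j+1}=\Lambda_j(C_j)$. We must show $T_l(C_l)=1$ for
$h<l\le L$. The set $C_l$ is the disjoint union, over $h\le j<l$, of the sets
\[
\{i\in Y_j: d^j_i=z_i^{j+1}=\dots=z_i^l\}.
\]
Put $a_h=|C|$ and $a_{j+1}=(a_j+|X_j|)/2$, so that
$a_l=\sum_{j=h}^{l-1}2^{j-l}|Y_j|$. By Lemma~\ref{lem:decode}, every color of
$\nu_l$ occurs at least $a_l/m-L\varepsilon n$ times in $C_l$, and at most
$|S_l|/m+\varepsilon n\le2|S_l|/m$ times in $S_l$.

The inequality $a_j\ge\delta_j(|S_j|-r_j-b)$ holds for $j=h$, because
$T_h(C)=1$. If it holds for $j$, then \eqref{eq:X}, \eqref{eq:par} and
$|S_{j+1}|\ge2r_j$ give
\[
a_{j+1}\ge\frac{\delta_j}2\big(|S_{j+1}|-r_j-k(b+1)\big)
\ge\frac{\delta_j}8|S_{j+1}|=4\delta_{j+1}|S_{j+1}|.
\]
In particular it holds for $j+1$. Thus $a_l\ge4\delta_l|S_l|$. By \eqref{eq:par},
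$L\varepsilon n\le\delta_l|S_l|/m$, so Lemma~\ref{lem:pass} gives $T_l(C_l)=1$.
This proves the claim.

\emph{Step 4: the algorithm.}
Maintain a height $h$ such that the key of $\nu_h$ is known, starting with $h=g$.
Any key below $\nu_h$ is then available through at most $L$ calls of $\Down$.
Compute $V_h[T_h]$ from its definition. The recursion visits at most $kL$ nodes
and evaluates at most $n+1$ tests at each. Each evaluation unfolds into at most
one call of $T_h$ and at most $L$ tests of nodes below $\nu_h$. So this takes
polynomial time. If $h=L$, the result is $w(x)$.

Otherwise let $\mathcal C$ consist of $D_h$ and all sets that $T_h$ accepted
during this computation. Note that $T_h(D_h)=1$, since $x$ does not exit $\nu_h$.
For each $C\in\mathcal C$, use $\Chk$ to search $\List_h(C)$ for the key of some
$\nu_j$ with $j>h$. If one is found, replace $h$ by $j$ and repeat. This happens
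at most $L$ times.

If none is found, $\Phi_h$ accepts all of $\mathcal C$ by Claim~2. It also rejects
whatever $T_h$ rejects. The computations of $V_h[\Phi_h]$ and $V_h[T_h]$ are
therefore identical. As $\Phi_h(D_h)=1$, Claim~1 gives $w(x)$. \qed
\end{pf}

\begin{again}{Theorem}{thm:red}
In time polynomial in $c,k,\lambda,2^L$ one can compute a circuit $W$ such that,
if the given circuits present a key tree, $W$ is an AUSO whose sink yields the
root key within the same time bound.
\end{again}
\begin{pf}
The number $n=q^2$ is polynomial in $k$, $\lambda$ and $2^L$. Let $W$ simulate
the algorithm of Proposition~\ref{prop:eval} up to its time bound. This defines a
circuit for any three given circuits. If they present a key tree, $W$ computes
$w$, which is an AUSO with sink $z_\rho$ by Proposition~\ref{prop:auso}.

Apply Lemma~\ref{lem:decode} with $Y=U$, $d=z_\rho$, $\nu=\rho$ and $J=\{\rho\}$.
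Some color occurs at least $n/m>n/(2m)+\varepsilon n$ times. So
$s_\rho\in\List(U,z_\rho)$, and $\Chk$ identifies it. \qed
\end{pf}

\section{Proofs Complexity}

One-way functions yield \emph{puncturable pseudorandom functions};
see~\cite{SaW14}. These are efficiently computable functions $F_K$ with a random
seed $K$ and the following property. For any fixed set $Z$ of polynomially many
arguments, one can compute from $K$ a seed $K_Z$ that evaluates $F_K$ outside
$Z$. Given $K_Z$, the values of $F_K$ on $Z$ are indistinguishable from
independent uniform strings. Subexponential security is inherited from the
one-way function.

\begin{again}{Theorem}{thm:uso}
Under (C), there is a sampler of AUSO circuits such that finding their sinks in
polynomial time with probability at least $\lambda^{-a}$, for all large $L$,
decides 3-SAT with bounded error in time $2^{O(\sqrt\ell)}$. Under subexponential
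(C) and (E), sinks of AUSO circuits cannot be found with bounded error in time
$N^{o(\log N)}$.
\end{again}
\begin{pf}
Let $k=\lambda=2^L$, and identify the leaves with the assignments to $L^2$
variables. Let $F_K$ map nodes to $\bit^\lambda$, and put $s_\nu=F_K(\nu)$. For a
3-CNF $\varphi$ in these variables without repeated clauses, let $P_{K,\varphi}$
be the circuit with the following three modes.
\begin{itemize}
\item $\Chk(\nu,y)$ tells whether $y=s_\nu$.
\item $\Down(\nu,y)$ returns the keys of the children of $\nu$ if $y=s_\nu$.
\item $\Up$ returns $s_\nu$ for an inner node $\nu$ if it is given the keys of
all its children. It returns $s_\nu$ for a leaf $\nu$ if $\nu$ falsifies
$\varphi$.
\end{itemize}
In all other cases the answer is $\bot$. This circuit and its variants below are
padded to a common size polynomial in $\lambda$.

If $\varphi$ is unsatisfiable, every obfuscation of $P_{K,\varphi}$ presents a key
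tree. The sampler fixes an unsatisfiable $\varphi_0$, obfuscates $P_{K,\varphi_0}$
for a random $K$, and outputs the circuit $W$ of Theorem~\ref{thm:red}. This is
always an AUSO.

Given a sink finder, consider the following experiment on an obfuscated circuit
$\tilde P$. Build $W$ from $\tilde P$. Run the sink finder and then the key
recovery of Theorem~\ref{thm:red}, each up to its time bound. The experiment
\emph{succeeds} if the mode $\Chk$ of $\tilde P$ accepts the result at the root.
It takes time polynomial in $\lambda$. Let $p(\varphi)$ be its success
probability when $\tilde P$ is an obfuscation of $P_{K,\varphi}$ with random $K$.
The following estimates hold uniformly in $\varphi$, because a distinguishing
circuit may contain the worst formula for each $L$.

If $\varphi$ is unsatisfiable, $P_{K,\varphi}$ is equivalent to $P_{K,\varphi_0}$.
So $p(\varphi)\ge\lambda^{-a}/2$ for large $L$.

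Now let the leaf $\nu_0$ satisfy $\varphi$, and let $Z=\{\nu_0,\dots,\nu_L\}$ be
its path to the root. We change the circuit three times before obfuscating it.
Each change alters the success probability negligibly.
\begin{enumerate}
\item Replace $K$ by $K_Z$ and a table of the keys on $Z$. The function is the
same, so the obfuscations are indistinguishable.
\item Replace the entries of the table by independent uniform strings. This is
indistinguishable by the security of $F$. We may sample them as
$s_{\nu_j}=r\oplus t_j$, with independent uniform $r,t_0,\dots,t_L$.
\item Let $f$ be the injective one-way function. Replace the table by
$t_0,\dots,t_L$ and $f(r)$. To compare $y$ with $s_{\nu_j}$, test whether
$f(y\oplus t_j)=f(r)$. By injectivity this is correct. A successful comparison
gives $r=y\oplus t_j$, and with it all keys on $Z$.

The circuit outputs a key on $Z$ only after such a success. Indeed, $\Down$
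outputs one only when given the key of its parent, which lies on $Z$. The mode
$\Up$ outputs $s_{\nu_j}$ for $j\ge1$ only when given $s_{\nu_{j-1}}$. It never
outputs $s_{\nu_0}$, because $\nu_0$ satisfies $\varphi$. So the function is
again the same, and the obfuscations are indistinguishable.
\end{enumerate}
The last circuit can be built from $f(r)$ without knowing $r$. If the experiment
succeeds on it with result $y$, then $y\oplus t_L=r$. As $f$ is one-way,
$p(\varphi)$ is negligible.

Given a 3-CNF with $\ell$ variables, take $L=\lceil\sqrt\ell\,\rceil$. Repeat the
experiment independently $\lceil4\lambda^a\rceil$ times, and answer
``unsatisfiable'' if it ever succeeds. For large $\ell$ the error probability is
below $1/3$, and the time is $\lambda^{O(1)}=2^{O(\sqrt\ell)}$.

For the second assertion, suppose sinks can be found with probability $2/3$ in
time $N^{o(\log N)}$. Since $W$ has size $2^{O(L)}$, the experiment takes time
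$2^{o(L^2)}$. This is below $2^{\lambda^\gamma}$ for every fixed $\gamma>0$ and
large $L$. So $p(\varphi)$ is still negligible for satisfiable $\varphi$. For
unsatisfiable $\varphi$ the circuit $W$ is an AUSO, so $p(\varphi)\ge2/3$. This
decides 3-SAT in time $2^{o(\ell)}$, contrary to (E). \qed
\end{pf}

\begin{again}{Theorem}{thm:mcs}
Under (C) and (E), $Q^\exists$ and $Q^\forall$ have no bounded-error
polynomial-time algorithm on stars that are consistent by design, even for
streams of length one and wirings that are AUSOs. Under subexponential (C) and
(E), time $N^{o(\log N)}$ does not suffice.
\end{again}
\begin{pf}
Let $W$ be an AUSO circuit with conjunction and negation gates. Give $\Pi$ one
atom for each gate, using $\mathit{in}_i$ for the $i$-th input. Add the rule
$g\leftarrow g',g''$ for each conjunction, $g\leftarrow\mathbf{not}\ g'$ for each
negation, and $\mathit{out}_i\leftarrow g$ for the $i$-th output gate $g$. This
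program is acyclic. Together with any set of facts $\mathit{in}_i$ it has exactly
one answer set, which records the evaluation of $W$.

The wiring of the resulting star is $W$, for every configuration. By
Proposition~\ref{prop:design} the star is consistent by design. With empty
storage contexts, its unique equilibrium contains $p$ in $C_i$ exactly if
coordinate $i$ of the sink is $1$. So $n$ queries $Q^\exists$ or $Q^\forall$ on
streams of length one determine the sink. Majority voting over $O(\log n)$
repetitions of each query bounds the total error. Both assertions now follow from
Theorem~\ref{thm:uso}. \qed
\end{pf}

\end{document}
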